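# A doubly exponential law for unilateral payoff control under observed shocks with an unknown distribution

Claude

*Autonomous unpublished manuscript*

**An autocratic strategy enforces a linear relationship between expected payoffs, whatever the opponent does. We ask how accurately this can be done in a finite stochastic game with discount factor $\lambda$, when the enforcing agent observes play and knows the rules but must learn the transition probabilities. Suppose that all randomness comes from an i.i.d. shock observed in every round. If every shock distribution lets the agent push the long-run payoff combination strictly above and below its target from every state, then for $\lambda$ near one a single strategy is exact for all of them. Otherwise, on a compact, full-dimensional set of such distributions, and under a nondegeneracy condition, the least worst-case error $\varepsilon_\lambda$ is positive and satisfies $\sqrt{1-\lambda}\,\ln\ln(1/\varepsilon_\lambda)\to\pi D/(2\sqrt2)$. Here $D$ is the Fisher distance to the distributions at which control is lost. The lower bound extends to general unknown transitions. The rate requires memory that grows with patience, and in a class of games where the opponent can interrupt the data, only singly exponential accuracy is possible.**

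autocratic strategy | stochastic game | unknown transitions | Fisher distance

> **Significance.** An agent who tries to hold an opponent to a fair deal in an unfamiliar environment can be defeated by bad luck. One might expect the probability of such luck to limit the accuracy of the deal. When the environment's shocks are always visible, a patient agent can do far better in expectation, by forgiving unlucky debts and recovering them on other histories. We determine how much better.

Press and Dyson (1) showed that one player in the iterated prisoner's dilemma can impose a linear relationship on both players' payoffs. Such strategies are now well understood in discounted repeated games (2, 3) and in multistate games with deterministic transitions (4). Ueda (5) studies undiscounted stochastic games, where the goal is a bounded cumulative deviation.

McAvoy et al. (6) gave a sufficient condition for enforcement in stochastic games and turned it into a learning algorithm, the "enforcer." Their examples have deterministic transitions, and they list random transitions among the challenges that remain. This raises a question that comes before the design of any algorithm. How accurately can a relationship be enforced by an agent who has only experience to go on?

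The nearest guarantees that we know come from approachability (7), which gives polynomial rates in unknown Markov games (8). Feedback on a running balance, an idea that goes back to Blackwell (7) and Smale (9), can make the error exponentially small in the mean game length $1/(1-\lambda)$. We show that when shocks are observed, the optimal error is doubly exponential in the *square root* of that length, and we find the constant.

Several ingredients come from elsewhere. Nacu and Peres (10) connected analytic functions to simulation from coin tosses with exponential tails, and removing bias with a series of corrections is a standard device (11). Complex analysis has been used for sharp bounds in estimation (12). The exponential loss of accuracy in analytic continuation along a channel is classical (13), and the spherical geometry of the simplex is familiar in polynomial approximation (14). The new elements are the law itself and a strategy that attains it against an adaptive opponent.

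## Model and Goals

Agents $X$ and $Y$ play a stochastic game with finite action sets, a finite state set $S$, and a fixed initial state $s_0$. States and past actions are observed. As in ref. 6, let $\Phi=\alpha r_X+\beta r_Y+\gamma$, scaled so that $|\Phi|\le1$. For $\lambda\in(0,1)$, agent $X$ wants

$$V=\alpha V_X+\beta V_Y+\gamma=(1-\lambda)\sum_{t\ge0}\lambda^t\,\mathbb E\,\Phi(s_t,x_t,y_t)$$

to vanish.

After each round, one of finitely many *lotteries* is drawn. The state and actions determine which one. Each lottery has finitely many outcomes, and draws are independent. Both agents see the outcome, and the next state is a known function of the state, the actions, and the outcome. Agent $X$ knows everything except the outcome probabilities $p=(p_1,\dots,p_J)$, which range over a product of simplices $\Theta$.

An entirely unknown transition kernel corresponds to one lottery for each triple $(s,x,y)$. If the same lottery is drawn in every round, we say that the game has *observed shocks*. The effect of a shock may still depend on the state and on both actions.

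If $X$ knows only that $p\in K\subseteq\Theta$, its least worst-case error is

$$\varepsilon_\lambda(K)=\inf_{\pi_X}\ \sup_{p\in K}\ \sup_{\pi_Y}\ |V|.\tag{1}$$

Strategies may use the whole history, so Eq. 1 allows every rule for learning during play. The opponent may know both $p$ and $\pi_X$.

For a sign $\xi\in\{+1,-1\}$, consider the zero-sum game in which $X$ maximizes $\xi V$ from state $s$. It has a value and stationary optimal strategies (15), and the value has a limit $g^\xi(s;p)$ as $\lambda\to1$ (16). Define

$$\mathcal P=\{p: g^\xi(s;p)>0\text{ for all }s,\xi\},\qquad \mathcal N=\{p: g^\xi(s_0;p)<0\text{ for some }\xi\}.$$

On $\mathcal P$, agent $X$ can push $V$ in either direction. At a point of $\mathcal N$, a stationary opponent keeps $|V|$ above a positive constant for all $\lambda$ near one.

We measure distance by the Fisher metric

$$d(p,q)=2\arccos\sum_\omega\sqrt{p(\omega)q(\omega)},$$

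taking the maximum over lotteries if there are several. Interiors are relative to $\Theta$.

***Example (a coin game with random colors).*** Take the two-state prisoner's dilemma of ref. 6 with $(b,c)=(1,2)$ and $\Phi=r_X-r_Y$. In the blue state, $Y$ alone decides whether $\Phi$ is $+1$ or $-1$. In the red state, $X$ alone decides. Let each new color be blue with an unknown probability $p$, independently of the past. Then $g^\pm=1-2p$, so $\mathcal P=[0,1/2)$ and $\mathcal N=(1/2,1]$.

**Question 1.** *Can a relationship be enforced exactly without knowing $p$?*

**Question 2.** *If not, how small can the error be?*

## Results

Write $c_*=\pi/(2\sqrt2)$. All $o(1)$ terms refer to $\lambda\to1$. Proofs are in the Appendix.

**Limits to Learning.** A parameter at which enforcement fails obstructs exact enforcement even when $X$ knows that this parameter is not the true one.

***Theorem 1 (lower bound).*** *In any game as above, let $p$ be an interior point of $K$, and let $q\in\Theta$.*

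*(a) For each $\lambda$, if $\varepsilon_\lambda(\{q\})>0$, then $\varepsilon_\lambda(K)>0$.*

*(b) If $q\in\mathcal N$, then*

$$\varepsilon_\lambda(K)\ge\exp\left(-\exp\frac{c_*\,d(p,q)+o(1)}{\sqrt{1-\lambda}}\right).$$

Part (b) remains true if $X$ first trains for $E$ episodes of geometric length, as the enforcer does, provided that $\ln E=o(1/\sqrt{1-\lambda})$. Here the training opponents are chosen independently of the parameter, and the error is averaged over the training data.

**Optimal Enforcement with Observed Shocks.** Our main result shows that this bound can be attained.

***Theorem 2 (the doubly exponential law).*** *Consider a game with observed shocks, and let $K\subseteq\mathcal P$ be nonempty and compact.*

*(a) If $K$ is a single point, or if $\mathcal P=\Theta$, then for every $\lambda$ near one, some strategy enforces $V=0$ for all $p\in K$ and all opponents.*

*(b) If $\mathcal P\ne\Theta$, then $D=d(K,\Theta\setminus\mathcal P)$ is positive, and*

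$$\varepsilon_\lambda(K)\le\exp\left(-\exp\frac{c_*D-o(1)}{\sqrt{1-\lambda}}\right).$$

*(c) If, in addition, $K$ is the closure of its interior and $d(K,\mathcal N)=D$, then*

$$\lim_{\lambda\to1}\sqrt{1-\lambda}\;\ln\ln\frac1{\varepsilon_\lambda(K)}=\frac{\pi D}{2\sqrt2}.\tag{2}$$

The condition $d(K,\mathcal N)=D$ is a nondegeneracy assumption. Suppose, for instance, that the limit values never depend on the initial state. A point outside both $\mathcal P$ and the closure of $\mathcal N$ is then a local minimum of some $g^\xi$, with value zero. A function on $\Theta$ has at most countably many local minimum values, and changing $\gamma$ shifts $g^\xi$ by a constant. For fixed $\alpha$ and $\beta$, the condition therefore holds for all but countably many $\gamma$.

In the coin game with $K=[0,1/4]$, we have $D=\pi/6$. A patient agent who knows $p$ can equalize payoffs exactly. One who knows only that $p\le1/4$ cannot, and the limit in Eq. 2 is $\pi^2/(12\sqrt2)$.

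> **Box 1. Intuition behind the law.**
>
> Agent $X$ keeps a ledger of discounted deviations and always pushes it toward zero. A run of misleading shocks could make the balance too large to repay, so $X$ forgives each misleading block of rounds. To stay accurate in expectation, $X$ adds small charges, computed from subsequent shocks, whose mean nearly equals the mean amount forgiven.
>
> As functions of Fisher arclength $\theta$, the available means are analytic in a strip of half-width $w\approx\sqrt{2(1-\lambda)}$. The function $\exp(-e^{\pi\theta/(2w)})$ is bounded in that strip, and it falls from nearly one to nearly zero about as fast as a bounded analytic function can. Its decay over a distance $D$ gives Eq. 2.

**Opponents Who Can Withhold Data.** The charges in Box 1 need a continuing supply of shocks. Consider a *game with pauses*, whose states are the outcomes of one lottery together with an initial state $*$. In each round, $Y$ makes an additional choice that does not affect the current reward: either the next state is drawn from $p$, or it is $*$ and nothing is drawn. Let $v^\xi(s)$ be the value of the one-shot zero-sum game $\xi\Phi(s,\cdot,\cdot)$.

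***Theorem 3 (the cost of pauses).*** *Suppose that $v^\pm(*)>0$ and that $v^\xi(s)<0$ for some $s$ and $\xi$. Let $K$ be compact with nonempty interior, and suppose that $p\cdot v^\pm>0$ on $K$. There are constants $c,C>0$ such that, for $\lambda$ near one,*

$$e^{-C/(1-\lambda)}\le\varepsilon_\lambda(K)\le e^{-c/(1-\lambda)}.$$

*If the lottery is also drawn and observed during pauses, without affecting the state, then the bound of Theorem 2(b) holds.*

Thus, seeing shocks that have no effect on the game improves the error by a whole exponential.

**Consequences for the Enforcer.** For a memory-one strategy and a function $\psi$, the enforcer of ref. 6 assigns to a sampled transition the cost

$$\left|\Phi(s,x,y)-\psi(s,x)+\lambda\,\mathbb E_{x'}\psi(s',x')+(1-\lambda)\,\mathbb E_{x^0}\psi(s_0,x^0)\right|.\tag{3}$$

***Proposition.*** *Suppose that $\mathcal N\neq\emptyset$ and that $K$ has nonempty interior. There are $\delta,C>0$ such that the following hold for $\lambda$ near one.*

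*(a) For every memory-one strategy and every $\psi$, Eq. 3 is at least $\delta$ on some transition that is possible whenever $p$ has full support. This holds with any number of informational (duplicate) actions.*

*(b) Every randomized automaton with $m$ memory states has worst-case error at least $\delta\,((1-\lambda)/C)^{m|S|}$ on $K$.*

Part (a) is an instance of the double-sampling problem (17). In the coin game with $0<p<1/2$, the cost has no zero, although an autocratic strategy exists. Part (b) shows that attaining Eq. 2 takes a number of memory states that is at least exponential in $1/\sqrt{1-\lambda}$.

## Discussion

Random transitions change what it means to learn an autocratic strategy. Exactness on an open set of environments requires enforceability in every environment, including those that the agent has ruled out. With observed shocks, however, the remaining error can be extraordinarily small. In the nondegenerate case, the game enters its leading asymptotics only through one Fisher distance.

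These results concern expected payoffs, as autocratic strategies do. They rely on cancellation between histories and do not make an individual episode equally fair. Our strategy uses unbounded memory, and we make no claim about its computational cost or its performance at a particular discount factor.

For games with several lotteries, Theorem 1 still applies, but Theorem 3 shows that it need not be tight. We leave open the optimal rate in general, including the case of an unknown Markov environment that neither agent influences.

## Appendix: Proofs

Put $w=\operatorname{arccosh}(1/\lambda)$, so that $w\sim\sqrt{2(1-\lambda)}$. Positive constants $c$ and $C$ may depend on the game, on $K$, and on an auxiliary number $\eta$, but not on $\lambda$. Squares, square roots, and absolute values of vectors are taken coordinatewise.

### A. Proof of Theorem 1

We may assume that $\ell=d(p,q)>0$, since otherwise $q\in K$. Let $\ell_j=d(p_j,q_j)$. If $\ell_j=0$, put $z_j(\theta)=p_j$. Otherwise, choose real orthonormal vectors $e_j=\sqrt{p_j}$ and $e_j'$ with $\sqrt{q_j}=e_j\cos(\ell_j/2)+e_j'\sin(\ell_j/2)$, and put

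$$z_j(\theta)=\left(e_j\cos\frac{\ell_j\theta}{2\ell}+e_j'\sin\frac{\ell_j\theta}{2\ell}\right)^2 .$$

Then $z(0)=p$, $z(\ell)=q$, and $z(\theta)\in\Theta$ for real $\theta$. Hence $z([-r,0])\subseteq K$ for some $r>0$. For complex $\theta$,

$$\|z_j(\theta)\|_1=\cosh(\ell_j\operatorname{Im}\theta/\ell)\le\cosh(\operatorname{Im}\theta).$$

Suppose that $\varepsilon_\lambda(\{q\})\ge2\delta>0$. Fix $\pi_X$, with worst-case error $\varepsilon$ on $K$, and choose $\pi_Y$ so that $|V|\ge\delta$ at $q$. Keep both strategies fixed, and let $f(\theta)$ be the value of $V$ at $z(\theta)$.

The expectation of $\Phi$ in round $t$ is a polynomial in the parameter. Summing over histories, starting with the last draw, bounds its modulus at $z(\theta)$ by $\cosh^t(\operatorname{Im}\theta)$. Fix $\eta\in(0,1)$ and put $w'=(1-\eta)w$. Then $f$ is holomorphic on $|\operatorname{Im}\theta|<w'$, and there

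$$|f|\le M:=\frac{1-\lambda}{1-\lambda\cosh w'}.$$

We have $M\ge1$, and $M\to1/(1-(1-\eta)^2)$ as $\lambda\to1$.

The map $\zeta=\tanh(\pi\theta/(4w'))$ sends the strip onto the unit disk and $[-r,0]$ onto a slit. Let $\nu>0$ be the harmonic measure of that slit, seen from the image $\zeta_\ell$ of $\ell$. The two-constants theorem (18) gives $\delta\le|f(\ell)|\le\varepsilon^\nu M^{1-\nu}$. Therefore

$$\ln(M/\varepsilon)\le\nu^{-1}\ln(M/\delta).\tag{4}$$

Since $\nu$ does not depend on $\pi_X$, this proves (a).

For $\lambda$ near one, the slit contains $[-1/2,0]$ and $\zeta_\ell>3/4$. The harmonic measure of $[-1/2,0]$ has a positive minimum on $|\zeta|=3/4$. By the maximum principle, it is at least $c\ln(1/|\zeta|)$ on $3/4<|\zeta|<1$. Thus

$$\nu\ge c(1-\zeta_\ell)\ge c\,e^{-\pi\ell/(2w')}.$$

If $q\in\mathcal N$, then $\delta$ can be chosen independently of $\lambda$. Substituting into Eq. 4 and letting $\eta\to0$ proves (b).

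For the statement about training, let $\pi_Y$ be the opponent's stationary optimal strategy at $q$, and average $f$ over the training data. An episode has $t$ draws with probability $(1-\lambda)\lambda^t$, so each episode multiplies the bound on the strip by at most $M$. Eq. 4 then holds with $M^{E+1}$ in place of $M$, which changes the bound on $\ln\ln(1/\varepsilon)$ by $O(\ln(E+2))$. ∎

### B. Four lemmas

Sections B and C concern observed shocks. Let $W$ be the set of shocks, with $k=|W|$, so that $\Theta=\Delta(W)$. The shock $\omega_t$ is drawn after the actions of round $t$, and $s_{t+1}=F(s_t,x_t,y_t,\omega_t)$.

A *plan* for the sign $\xi$ is a stationary strategy $\sigma$ of $X$ together with a function $h:S\to\mathbb R$. Its *margin* at $p$ is

$$\min_{s,y}\Big\{\xi\Phi(s,\sigma(s),y)+\mathbb E_p\big[h(s')\mid s,\sigma(s),y\big]-h(s)\Big\}.$$

**Lemma 1.** *The set $\mathcal P$ is open. For each compact $K'\subseteq\mathcal P$, there are $\kappa\in(0,1]$ and $H\ge1$ such that every $p\in K'$ and every sign have a plan with margin at least $3\kappa$ and $|h|\le H$.*

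*Proof.* Let $p\in\mathcal P$. Choose a discount factor $\mu$ at which the values $v_\mu(s)$ of the game $\xi V$ are all positive, and let $\sigma$ be stationary optimal. Shapley's equation shows that $h=\mu v_\mu/(1-\mu)$ gives margin at least $\min_s v_\mu(s)$. Conversely, telescoping shows that every $g^\xi(s;p)$ is at least the margin of any plan. Margins are continuous in $p$, so openness follows, and compactness gives the uniform constants. ∎

**Lemma 2 (ledger).** *Let $0<b\le b'$ and $1-b/(2b')\le\Lambda<1$. Put $Q_0=0$ and $Q_{j+1}=(Q_j+B_j)/\Lambda$. Let $\xi_j=+1$ if $Q_j\le0$, and $\xi_j=-1$ otherwise. If $b\le\xi_jB_j\le b'$ for all $j$, then $\sum_j\Lambda^jB_j=0$.*

*Proof.* If $Q_j\in[-2b',0]$, then $Q_j+B_j\in[-2b'+b,b']$, so $|Q_{j+1}|\le2b'$. The other sign is symmetric. Hence $\sum_{i<j}\Lambda^iB_i=\Lambda^jQ_j\to0$. ∎

For $R>1$, define

$$\Omega_R=\Big\{z\in\mathbb C^W:\ \sum_\omega z_\omega=1,\ \|z\|_1<R\Big\},\qquad p(z)=\frac{|z|}{\|z\|_1}\in\Theta .$$

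**Lemma 3 (bounded estimators).** *Let $1<R'<R\le2$. Let $f$ be bounded and holomorphic on $\Omega_R$, and real on $\Theta$. There are functions $c_m:W^m\to\mathbb R$, for $m\ge0$, such that*

$$f(p)=\sum_m\mathbb E_p\,c_m(\omega_0,\dots,\omega_{m-1})\quad(p\in\Theta),\qquad \|c_m\|_\infty\le C_k\,\frac{(m+1)^k}{(R-R')^k\,R'^{\,m}}\,\sup|f| .$$

*Proof.* We use the Ohsawa–Takegoshi theorem (19). It states that a square-integrable holomorphic function on a hyperplane section of a bounded pseudoconvex domain extends holomorphically to the domain, with the $L^2$ norm multiplied by at most a constant depending only on the diameter.

Apply it to the convex domain $\|z\|_1<R$. The extension $\tilde f$ has $L^2$ norm at most $C_k\sup|f|$. The mean value inequality on polydisks of radius $(R-R')/k$ gives

$$|\tilde f|\le A:=C_k(R-R')^{-k}\sup|f|\qquad\text{on }\|z\|_1\le R'.$$

The domain is a complete Reinhardt domain, so the Taylor series $\tilde f=\sum_{\mathbf n}a_{\mathbf n}z^{\mathbf n}$ converges throughout it. For $|\mathbf n|=m\ge1$, Cauchy's estimate on the torus $|z_\omega|=R'n_\omega/m$ gives

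$$|a_{\mathbf n}|\le A\,R'^{-m}\prod_\omega(n_\omega/m)^{-n_\omega}\le A\,R'^{-m}(m+1)^k\binom m{\mathbf n}.$$

The last step is the standard lower bound on the size of a type class (20). Also $|a_{\mathbf 0}|\le A$. On a sequence with counts $\mathbf n$, define $c_m=\operatorname{Re}a_{\mathbf n}/\binom m{\mathbf n}$. ∎

**Lemma 4 (cutoff).** *Let $K\subseteq\Theta$ be compact, $k\ge2$, $0<D\le\pi$, and $0<\eta<D/4$. Put $R=\cosh((1+\eta)w)$ and $a=\pi/((1+2\eta)w)$. For $\lambda$ near one, there is a holomorphic function $\chi$ on $\Omega_R$, positive on $\Theta$, such that*

1. *$|\chi|\le1$ on $\Omega_R$;*
2. *$\chi\le\exp(-e^{a(D-4\eta)/2})$ on $K$;*
3. *$|1-\chi(z)|\le Ce^{-a\eta/2}$ whenever $d(p(z),K)>D-\eta$.*

*Proof.* On the strip $a|\operatorname{Im}\zeta|<\pi/2$, define

$$\Gamma(\cos\zeta)=\sum_{l\in\mathbb Z}\operatorname{sech}\big(a(\zeta+2\pi l)\big).$$

The sum is even and $2\pi$-periodic, so it is a holomorphic function of $\cos\zeta$. Every term has positive real part.

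Let $z\in\Omega_R$, and choose $u$ with $u^2=z$. Write $\|z\|_1=\cosh y$, where $0\le y<(1+\eta)w$. Since $\sum u_\omega^2=1$, the real and imaginary parts of $u$ are orthogonal, with lengths $\cosh(y/2)$ and $\sinh(y/2)$. For a real unit vector $e$, the number $e\cdot u$ therefore lies in the filled ellipse with these semiaxes. Hence

$$e\cdot u=\cos\zeta,\qquad0\le\operatorname{Re}\zeta\le\pi,\qquad|\operatorname{Im}\zeta|\le y/2<\pi/(2a).$$

Choose a finite $\eta$-net of $K$ in the metric $d$, consisting of points of $K$. Let $\mathcal E$ contain all real vectors $e$ for which $e^2$ belongs to the net. Put

$$\Psi(z)=\sum_{e\in\mathcal E}\Gamma(e\cdot u),\qquad\chi=\exp\big(-e^{a(D-3\eta)/2}\,\Psi\big).$$

The set $\mathcal E$ is invariant under coordinate sign changes, so $\Psi$ does not depend on the choice of $u$. It is continuous, and holomorphic off the coordinate hyperplanes. By Riemann's removable singularity theorem, it is holomorphic on $\Omega_R$. Since $\operatorname{Re}\Psi\ge0$, property 1 holds.

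On $\Theta$, all terms of $\Psi$ are positive. At a point of $K$, one term has real $\zeta\le\eta/2$, so $\Psi\ge\operatorname{sech}(a\eta/2)\ge e^{-a\eta/2}$. This proves property 2.

If $d(p(z),K)>D-\eta$, then for every $e\in\mathcal E$,

$$\cos(\operatorname{Re}\zeta)\cosh(\operatorname{Im}\zeta)\le\sum_\omega|e_\omega||u_\omega|\le\sqrt R\,\cos\frac{D-\eta}2 .$$

Since $R\to1$, it follows that $\operatorname{Re}\zeta\ge(D-2\eta)/2$ for $\lambda$ near one. The inequality $|\operatorname{sech}\zeta|\le1/\sinh|\operatorname{Re}\zeta|$ now gives $|\Psi(z)|\le Ce^{-a(D-2\eta)/2}$. Property 3 follows because $|1-e^{-t}|\le|t|$ when $\operatorname{Re}t\ge0$. ∎

### C. Proof of Theorem 2

We begin with (b). Lemma 1 gives $D>0$. Fix $0<\eta<D/4$, and take $R$, $a$, and $\chi$ from Lemma 4. The sets

$$K_1=\{p:d(p,K)\le D-\eta\},\qquad K_2=\{p:d(p,K)\le D-\eta/2\}$$

are compact subsets of $\mathcal P$. Take $\kappa$ and $H$ from Lemma 1, applied to $K_2$. Put

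$$N=\lceil1/w\rceil,\qquad n=\lceil\sqrt N\rceil,\qquad\Lambda=\lambda^N,\qquad G=2+2H.$$

As $\lambda\to1$, we have $\Lambda\to1$ and $n/N\to0$. Throughout, $\lambda$ is sufficiently close to one.

*Step 1: play within a block.* Divide time into blocks of $N$ rounds. Block $j$ has a sign $\xi_j$, determined before the block starts. Let $\bar p$ and $\hat p$ be the empirical distributions of its first $n$ and last $n$ shocks, respectively.

In the first $n$ and last $n$ rounds, $X$ plays a fixed action. In the middle rounds, $X$ follows the plan $(\sigma,h)$ for $\xi_j$ and $\bar p$. If $\bar p\notin K_2$, it uses the plan for a fixed point of $K_2$ instead.

In the outer rounds, put $Z_t=\xi_j\Phi(s_t,x_t,y_t)$. In the middle rounds, put

$$\bar h_t(\omega)=\mathbb E_{x\sim\sigma(s_t)}\,h\big(F(s_t,x,y_t,\omega)\big),\qquad Z_t=\xi_j\Phi(s_t,\sigma(s_t),y_t)+\hat p\cdot\bar h_t-h(s_{t+1}).$$

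Condition on the history before round $t$ and on $y_t$. The action $x_t$ still has law $\sigma(s_t)$, and $\hat p$ uses only later shocks. Thus $\hat p\cdot\bar h_t$ and $h(s_{t+1})$ both have conditional mean $p\cdot\bar h_t$. It follows that $\mathbb E[\xi_jZ_t]=\mathbb E\,\Phi(s_t,x_t,y_t)$ against every opponent.

The weights $\rho_i=(1-\lambda)\lambda^i/(1-\Lambda)$, for $0\le i<N$, sum to one, decrease, and are at most $2/N$. With $A_j=\sum_i\rho_iZ_{jN+i}$, we obtain

$$V=(1-\Lambda)\sum_j\Lambda^j\,\mathbb E[\xi_jA_j],\qquad|A_j|\le G-1.\tag{5}$$

Call the block *good* if $\bar p\in K_2$ and $\|\hat p-\bar p\|_1\le\kappa/H$. In the middle rounds of a good block, the margin inequality gives $Z_t\ge2\kappa+h(s_t)-h(s_{t+1})$. Summation by parts then yields

$$A_j\ge2\kappa(1-4n/N)-4n/N-4H/N\ge\kappa.$$

Let $I_j$ be the indicator that block $j$ is not good. On every history,

$$\kappa\le A_j+GI_j\le2G-1.\tag{6}$$

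The essential point is that $I_j$ depends only on the shocks, so the opponent cannot influence it.

*Step 2: small corrections.* The function $U(p)=\mathbb E_pI_j$ is a homogeneous polynomial of degree $2n$ with nonnegative coefficients. Since $K_2$ contains a neighborhood of $K_1$, Hoeffding's inequality gives $U\le Ce^{-cn}$ on $K_1$. On $\Omega_R$,

$$|U(z)|\le R^{2n}U(p(z))\le2U(p(z)).$$

Put $f=U(1-\chi)$. If $p(z)\in K_1$, then $|f(z)|\le Ce^{-cn}$. Otherwise, Lemma 4 gives $|f(z)|\le Ce^{-a\eta/2}$. Hence $\sup_{\Omega_R}|f|$ tends to zero faster than every power of $1-\lambda$.

Apply Lemma 3 to $f$ with $R'=(R+1/\lambda)/2$. Both $R-R'$ and $\lambda R'-1$ are at least $c(1-\lambda)$. Therefore

$$G\sum_m\lambda^{-m}\|c_m\|_\infty\le C(1-\lambda)^{-2k-1}\sup|f|\le\kappa/2.\tag{7}$$

*Step 3: the ledger.* Write $c_{i,m}=c_m(\omega_{iN},\dots,\omega_{iN+m-1})$ and $l(m)=\lfloor m/N\rfloor$. The number $c_{i,m}$ is known by the end of block $i+l(m)$. At the end of block $j$, agent $X$ records

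$$B_j=\xi_j(A_j+GI_j)-G\sum_{m:\ l(m)\le j}\Lambda^{-l(m)}\,\xi_{j-l(m)}\,c_{j-l(m),\,m}.$$

It updates $Q_j$ and chooses the next sign as in Lemma 2. This completes the definition of the strategy, which does not use $p$.

Since $\Lambda^{-l(m)}\le\lambda^{-m}$, Eqs. 6 and 7 give $\kappa/2\le\xi_jB_j\le2G$ on every history. Lemma 2 yields $\sum_j\Lambda^jB_j=0$. Rearranging the absolutely convergent series gives

$$\sum_j\Lambda^j\xi_jA_j=-G\sum_j\Lambda^j\xi_j\Big(I_j-\sum_mc_{j,m}\Big).$$

*Step 4: the error.* The expression in parentheses depends only on shocks from round $jN$ onward, so it is independent of $\xi_j$. Its mean is $U(p)-f(p)=U(p)\chi(p)$. By Eq. 5, against every opponent,

$$|V|\le G\,U(p)\,\chi(p)\le G\,\chi(p).\tag{8}$$

On $K$, this is at most

$$G\exp\left(-\exp\frac{\pi(D-4\eta)}{2(1+2\eta)w}\right).$$

Since $\eta$ is arbitrary, (b) follows.

For (a) with $\mathcal P=\Theta$, use the same construction with $K_1=K_2=\Theta$, $R=\cosh2w$, and $\chi=0$. Now $U\le Ce^{-cn}$ on all of $\Theta$, so Eq. 7 holds for $f=U$, and Eq. 8 gives $V=0$. For (a) with $K=\{p\}$, set $K_2=K$, $\bar p=\hat p=p$, and $c_m=0$. Every block is good, and again $V=0$.

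For (c), choose an interior point of $K$ and a point of $\mathcal N$ whose distance is arbitrarily close to $D$, and combine Theorem 1(b) with part (b). ∎

### D. Proofs of Theorem 3 and the Proposition

We use one elementary fact. If $K$ has nonempty interior and $q\in\Theta$, there is a constant $C$ such that every polynomial $P$ of degree at most $m$ satisfies

$$|P(q)|\le C^m\sup_K|P|.\tag{9}$$

This is Chebyshev's extrapolation inequality, applied on a line through $q$ that meets $K$ in a segment.

*Lower bound in Theorem 3.* Let $v^\xi(s)=-\delta<0$, and let $q$ be the point mass at $s$. Put $m=\lceil\ln(8/\delta)/(1-\lambda)\rceil$. Let $Y$ play one-shot minimax actions for $\xi\Phi$, request $m$ draws, and then pause forever. Whatever $X$ does, $V$ is a polynomial in $p$ of degree at most $m$. At $q$, for $\lambda$ near one,

$$\xi V\le(1-\lambda)-\delta(\lambda-\lambda^{m+1})+\lambda^{m+1}\le-\delta/2.$$

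Eq. 9 gives $\varepsilon_\lambda(K)\ge(\delta/2)C^{-m}$.

*Upper bound in Theorem 3.* Choose $\kappa\in(0,1]$ no larger than $v^\pm(*)$ and no larger than $p\cdot v^\pm$ on $K$. Agent $X$ keeps a ledger with $Q_0=0$ and $Q_{t+1}=(Q_t+\varphi_t)/\lambda$, and chooses $\xi_t$ as in Lemma 2. It plays an optimal mixed action for $\xi_t\Phi(s_t,\cdot,\cdot)$, and $\varphi_t$ is the mean of $\Phi$ under that action, given $s_t$ and $y_t$. Conditional on the history before $s_t$ is determined, $\xi_t\varphi_t$ lies in $[-1,1]$ and has mean at least $\kappa$.

Put $L=\kappa/(4(1-\lambda))$, and let $\tau$ be the first time that $|Q_t|>L$. For $t<\tau$ and $\lambda$ near one,

$$|Q_{t+1}|\le|Q_t+\varphi_t|+\kappa/2.$$

If $|Q_t|\ge1$, then $|Q_t+\varphi_t|=|Q_t|-\xi_t\varphi_t$, and Hoeffding's lemma shows that $e^{\kappa|Q_t|}$ does not increase in conditional expectation. If $|Q_t|<1$, then $e^{\kappa|Q_{t+1}|}\le e^3$. Hence $\mathbb E\,e^{\kappa|Q_{t\wedge\tau}|}\le1+e^3t$, and so

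$$\Pr(\tau\le t)\le(1+e^3t)e^{-\kappa L}.$$

The sum $(1-\lambda)\sum_t\lambda^t\varphi_t$ has mean $V$. It vanishes if $\tau=\infty$, and otherwise its modulus is at most $2\lambda^\tau$. Therefore

$$|V|\le2\,\mathbb E\lambda^\tau\le2\Big(1+\frac{e^3}{1-\lambda}\Big)e^{-\kappa^2/(4(1-\lambda))}.$$

Finally, suppose that shocks are observed during pauses. The one-shot optimal actions, with $h=v^\xi$, form a plan with margin at least $\kappa$ on $K$. Thus $K\subseteq\mathcal P$, while $q\in\mathcal N$, and Theorem 2(b) applies. ∎

*Proof of the Proposition.* Fix $q\in\mathcal N$. For $\lambda$ near one, a stationary opponent forces $|V|\ge\delta$ at $q$, and duplicating actions does not change this.

For (a), the discounted average of the expression inside Eq. 3 telescopes in expectation to $V$. Its modulus is therefore at least $\delta$ on some transition that is possible under $q$. That transition is also possible under every parameter with full support.

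For (b), against this opponent, the state and the automaton's memory form a Markov chain with $m'=m|S|$ states. Its transition matrix $T(p)$ is affine in $p$. By Cramer's rule, $V\det(I-\lambda T(p))$ is a polynomial of degree at most $m'$. On $\Theta$, the determinant has modulus between $(1-\lambda)^{m'}$ and $2^{m'}$. Eq. 9 gives $\delta(1-\lambda)^{m'}\le(2C)^{m'}\sup_K|V|$. ∎
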